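\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\Real}{\operatorname{Re}}

\title{A short proof of the corrected Tracy--Widom law\\ for unbalanced complex Jacobi ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\tmax$ be the largest eigenvalue of $(\mathbf A+\mathbf B)^{-1}\mathbf B$, where $\mathbf A$ and $\mathbf B$ are independent standard $p\times p$ complex Wishart matrices with $m$ and $n$ degrees of freedom. For $n-p\propto p$ and $m-p\propto p^{1+\nu}$, $\nu\ge0$, Didier, Gkogkou, Lopez Santander and McLaughlin used Riemann--Hilbert analysis to prove three results: a Tracy--Widom limit, a correction of order $p^{-2/3}$ with remainder $\cO(p^{-1})$, and an exponential upper tail bound. We give a short proof of all three that needs no asymptotics of orthogonal polynomials. It rests on one double contour integral, taken along straight rays. We assume only that $m/p$ exceeds a fixed constant greater than $1$ and that $n/p\ge 1$ is bounded. The remainder improves to $\cO(p^{-4/3})$, uniformly for scaled arguments bounded below.
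\end{abstract}

\section{Introduction}

For integers $m,n\ge p$, the \emph{complex Jacobi ensemble} is the probability density on $(0,1)^p$ proportional to
\begin{equation}\label{e:pdf}
\prod_{j=1}^pW(\theta_j)\prod_{i<j}(\theta_i-\theta_j)^2,\qquad W(\theta)=\theta^{\,n-p}(1-\theta)^{m-p}.
\end{equation}
It is the eigenvalue density of $\mathbf J=(\mathbf A+\mathbf B)^{-1}\mathbf B$, where $\mathbf A\sim\mathbb C\mathcal W_p(I,m)$ and $\mathbf B\sim\mathbb C\mathcal W_p(I,n)$ are independent (Forrester \cite{For}). The fluctuations of the largest eigenvalue $\tmax$ are described by the \emph{type 2 Tracy--Widom law} $\mathrm{TW}_2$, whose c.d.f.\ is
\begin{equation}\label{e:F2}
F_2(s)=\exp\Big(-\int_s^\infty(y-s)q^2(y)\,dy\Big),\qquad q''=sq+2q^3,\qquad q(s)\sim\Ai(s)\ \text{ as } s\to\infty .
\end{equation}

In Johnstone \cite{Joh}, convergence at the rate $p^{-2/3}$ was proved by Liouville--Green asymptotics in the \emph{balanced} regime, where $m$ and $n$ are both proportional to $p$. Limit theorems allowing $m\gg p$ were given in Jiang \cite{Jia} and, through tridiagonal models, in Holcomb and Moreno Flores \cite{HM}. Explicit corrections were found in Choup \cite{Cho} and Bornemann \cite{Bor} for Gaussian and Laguerre ensembles, and in Liu, Mao and Zhang \cite{LMZ} for one-cut regular polynomial potentials.

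For the Jacobi ensemble, the correction was obtained in Didier, Gkogkou, Lopez Santander and McLaughlin \cite{DGLM}, in the possibly \emph{unbalanced} regime
\begin{equation}\label{e:regime}
n-p=b_\infty p,\qquad m-p=a_\infty p^{1+\nu},\qquad a_\infty,b_\infty>0,\quad\nu\ge0.
\end{equation}
Theirs is the only earlier proof of this correction known to us. It goes through a full Riemann--Hilbert analysis of Jacobi polynomials, an expansion of the Christoffel--Darboux quotient, and estimates for operators and resolvents.

In this paper, we reprove the main results of \cite{DGLM} (Theorem 3.1, Corollary 3.2 and Theorem 3.3 there) by a direct argument. We assume only that
\begin{equation}\label{e:ab}
a:=\frac{m-p}{p}\ge a_0,\qquad 0\le b:=\frac{n-p}{p}\le b_0,
\end{equation}
for fixed $a_0,b_0>0$. This includes \eqref{e:regime}. The argument has three steps.
\begin{itemize}
\item[$(i)$] In the variable $-\log(1-\theta)$, the correlation kernel is a double contour integral of exponentials against a rational function with real zeros and poles.
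\item[$(ii)$] On the rays of angle $\pm\pi/4$ from the saddle point, every zero and every pole contributes to the decay with the same sign. One inequality therefore controls the integral for all $m$ and $n$.
\item[$(iii)$] The kernel is joined to the Airy kernel by a family $K_t$ in which $t\mapsto-t$ acts as transposition. The Fredholm determinant is thus even in $t$, and Taylor's formula gives the correction with remainder $\cO(p^{-4/3})$.
\end{itemize}
The constants of \cite{DGLM} are then read off from a quadratic equation.

Several of these ingredients have precedents. The integral in $(i)$ is known: see Adler, van Moerbeke and Wang \cite[Theorem 3(d)]{AMW}, Kieburg, Kuijlaars and Stivigny \cite{KKS} and, for general parameters, Borodin and P\'ech\'e \cite{BPe}. We include a short verification. Steepest descent for integrals of this type is a standard route to Tracy--Widom limits (e.g., El Karoui \cite{ElK}), and rays of angle $\pi/4$ are used for a related model in Borodin and Petrov \cite{BP}. The fact that an antisymmetric first-order term in the kernel does not affect the determinant is used in Ferrari and Frings \cite{FF}. Corrections that combine $s^2F_2'$ and $F_2''$, and the two finite-rank kernels behind them, appear in \cite{Bor,LMZ}. Our contribution is to combine these ideas into an expansion that holds for arbitrary real zeros and poles far from the saddle point (Proposition \ref{p:model}), and to deduce the theorems of \cite{DGLM} from it.

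Section \ref{s:prelim} sets up the notation, and Section \ref{s:main} states the results. Section \ref{s:proofs} derives them from three propositions, which are proved in Section \ref{s:aux}. Section \ref{s:concl} contains closing remarks.

\section{Preliminaries}\label{s:prelim}

Throughout, \eqref{e:ab} holds and $p$ is large. The constants $c,C>0$, the constants implicit in $\cO(\cdot)$ and $\asymp$, and the threshold for $p$ depend only on $a_0$, $b_0$ and a fixed $L>0$, unless stated otherwise.

\subsection{Two classical facts}

First, let $P(\theta,\theta')$ be the reproducing kernel of the polynomials of degree less than $p$ in $L^2((0,1),W\,d\theta)$. Then \eqref{e:pdf} is a determinantal point process with kernel $W(\theta)P(\theta,\theta')$. For a determinantal process with $p$ points and kernel $K$, the expected number of points in $(s,\infty)$ is $\int_s^\infty K(x,x)\,dx$, and the probability that there are none is
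\begin{equation}\label{e:fred}
\det(\mathbb I-K)_{(s,\infty)}:=1+\sum_{k\ge1}\frac{(-1)^k}{k!}\int_{(s,\infty)^k}\det[K(x_i,x_j)]_{i,j\le k}\,d^k\mathbf x
\end{equation}
(see \cite{For}). Second, by Tracy and Widom \cite{TW}, $F_2(s)=\det(\mathbb I-K_{\rm Airy})_{(s,\infty)}$, where
\begin{equation}\label{e:airy}
K_{\rm Airy}(x,y)=\int_0^\infty\Ai(x+r)\Ai(y+r)\,dr=\frac{\Ai(x)\Ai'(y)-\Ai'(x)\Ai(y)}{x-y}.
\end{equation}
We also note two consequences of \eqref{e:F2}. The function $1-F_2$ and its first three derivatives are $\cO(e^{-s})$ when $s$ is bounded below, and
\begin{equation}\label{e:v}
F_2''=2vF_2,\qquad v(s):=\frac12\Big(\int_s^\infty q^2(y)\,dy\Big)^2-\frac{q^2(s)}2 .
\end{equation}

\subsection{The edge coordinate}

We recall the quantities in which the results of \cite{DGLM} are expressed. Let $\eta=(a+b+2)^2$. The endpoints $0\le\alpha<\beta<1$ (called $\alpha_p,\beta_p$ there) are
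\begin{equation}\label{e:ends}
\alpha,\beta=\eta^{-1}\Big(\sqrt{(1+b)(1+a+b)}\mp\sqrt{1+a}\Big)^2 .
\end{equation}
Equivalently,
\begin{equation}\label{e:disc}
\eta(\theta-\alpha)(\theta-\beta)=\big(b-(a+b)\theta\big)^2-4(a+b+1)\theta(1-\theta).
\end{equation}
In particular, $\eta\alpha\beta=b^2$ and $\eta(1-\alpha)(1-\beta)=a^2$. After these two relations are used to simplify $h_p$, the definitions of \cite{DGLM} read
\begin{gather*}
\varphi_p(\lambda)=\frac{\beta+\alpha}2+\frac{\beta-\alpha}2\lambda,\qquad
h_p(\lambda)=-\frac{\sqrt\eta\,(\beta-\alpha)^2\sqrt{\lambda+1}}{8\,\varphi_p(\lambda)(1-\varphi_p(\lambda))},\\
\chi_p(\lambda)=\Big(-\frac{3p}2\int_1^\lambda\sqrt{\zeta-1}\,h_p(\zeta)\,d\zeta\Big)^{2/3},\qquad
\widehat C_p=\frac1{4(-h_p(1))^{2/3}}\Big(\frac12+\frac25\,\frac{h_p'(1)}{h_p(1)}\Big),
\end{gather*}
where $\chi_p$ is continued analytically to the left of $\lambda=1$. Thus $\xi:=\chi_p\circ\varphi_p^{-1}$ is analytic and increasing on $(\alpha,1)$, it tends to $\infty$ at $1$, and
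\begin{equation}\label{e:xi}
\frac43\,\xi(\theta)^{3/2}=p\int_\beta^\theta\frac{\sqrt{\eta(r-\alpha)(r-\beta)}}{r(1-r)}\,dr,\qquad\theta\ge\beta.
\end{equation}
Since $h_p'(1)/h_p(1)=\frac14-\frac{\beta-\alpha}2\big(\frac1\beta-\frac1{1-\beta}\big)$, we have
\begin{equation}\label{e:ell}
\ell:=\frac1{\xi'(\beta)}=\frac{\beta-\alpha}{2p^{2/3}(-h_p(1))^{2/3}},\qquad
\widehat C_p\,p^{-2/3}=\frac\ell{10}\Big(\frac3{\beta-\alpha}-\frac1\beta+\frac1{1-\beta}\Big).
\end{equation}

\subsection{The saddle point}\label{s:saddle}

Put $N=m-p=ap$. For $0<\omega<1$, consider the following integral and its midpoint sum with mesh $1/p$:
\begin{align*}
S(\omega)&=\int_0^1\frac{dr}{\omega+r/a}+\int_0^{1+b}\frac{dr}{1-\omega+r/a},\\
S_p(\omega)&=\frac1p\sum_{j=1}^p\frac1{\omega+(j-\frac12)/N}+\frac1p\sum_{j=1}^n\frac1{1-\omega+(j-\frac12)/N}.
\end{align*}
Since $S$ increases with $a$ and $b$, it blows up at $0$ and $1$ uniformly under \eqref{e:ab}. Also, $S(\frac12)\le4+2b_0$ and $S''\ge2(1+1/a_0)^{-3}$. Hence $S$ has a unique critical point $\omega_*$, which stays in a fixed compact subset of $(0,1)$.

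On a complex disk of fixed radius about $\omega_*$, the integrands and their first two $r$-derivatives are bounded. So $S=\cO(1)$ and $S_p=S+\cO(p^{-2})$ on that disk. By Cauchy's estimates, $S_p$ has a real critical point $\omega_p=\omega_*+\cO(p^{-2})$, and
\begin{equation}\label{e:mid}
S_p^{(k)}(\omega_p)=S^{(k)}(\omega_*)+\cO(p^{-2}),\qquad0\le k\le4.
\end{equation}
Define
\[
u_j=\omega_p+\frac{j-\frac12}N\quad(1\le j\le p),\qquad\tilde u_j=1-\omega_p+\frac{j-\frac12}N\quad(1\le j\le n),\qquad\sigma=\Big(\frac p2S_p''(\omega_p)\Big)^{1/3}.
\]
Then $u_j,\tilde u_j\asymp1$ and $\sigma\asymp p^{1/3}$. We rescale the eigenvalues by the increasing map
\begin{equation}\label{e:xp}
x_p(\theta)=\frac{X(\theta)-pS_p(\omega_p)}\sigma,\qquad X(\theta)=-N\log(1-\theta).
\end{equation}
Let $\tau_1,\dots,\tau_{p+n}$ be the numbers $-1/(\sigma u_j)$ and $1/(\sigma\tilde u_j)$, and set
\begin{equation}\label{e:mom}
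\epsilon=\max_j|\tau_j|,\qquad\mu_k=\sum_j|\tau_j|^3\tau_j^k,\qquad\kappa=\frac{\mu_1^2}4-\frac{\mu_2}5,\qquad\gamma=\frac{\mu_2}5-\frac{\mu_1^2}8 .
\end{equation}
The choice of $\sigma$ gives $\sum_j|\tau_j|^3=1$. Hence $\epsilon\asymp p^{-1/3}$ and $\kappa,\gamma=\cO(p^{-2/3})$. Moreover, $\frac p\sigma S_p(\omega_p+z/\sigma)=\sum_j|\tau_j|/(1-\tau_jz)$, and the linear term in $z$ vanishes because $\omega_p$ is critical. Therefore,
\begin{equation}\label{e:pf}
\frac p\sigma\Big(S_p\Big(\omega_p+\frac z\sigma\Big)-S_p(\omega_p)\Big)=\sum_j\frac{|\tau_j|^3z^2}{1-\tau_jz}=z^2+\mu_1z^3+\mu_2z^4+\cdots.
\end{equation}

\section{Main results}\label{s:main}

The first theorem is \cite[Theorem 3.1]{DGLM}, with $\cO(p^{-1})$ improved to $\cO(p^{-4/3})$.

\begin{theorem}\label{t:main}
Assume \eqref{e:ab} and fix $L>0$. As $p\to\infty$,
\[
\bbP\Big(\tmax\le\varphi_p\big(\chi_p^{-1}(s)\big)\Big)=F_2(s)\Big(1-2\,\widehat C_p\,p^{-2/3}\,v(s)\Big)+\cO(p^{-4/3}),
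\]
uniformly in $s>-L$ and in $m,n$.
\end{theorem}

The next statement gives the limit law under a linear rescaling.

\begin{corollary}\label{c:tw}
Under \eqref{e:ab}, $(\tmax-\beta)/\ell\xrightarrow{d}\mathrm{TW}_2$ as $p\to\infty$. In particular, under \eqref{e:regime}, $C_\nu\,p^{\nu+2/3}(\tmax-\beta)\xrightarrow{d}\mathrm{TW}_2$, where
\[
C_\nu=\begin{cases}\dfrac{a_\infty}{2\sqrt{1+b_\infty}}\Big(\dfrac{2\sqrt2\,(1+b_\infty)}{2+b_\infty+2\sqrt{1+b_\infty}}\Big)^{2/3},&\nu>0,\\[4mm]
\dfrac{(2+a_\infty+b_\infty)^2\,(-h_p(1))^{2/3}}{2\sqrt{(1+a_\infty)(1+b_\infty)(1+a_\infty+b_\infty)}},&\nu=0.\end{cases}
\]
For $\nu=0$, the value $h_p(1)$ does not depend on $p$.
\end{corollary}

The last result concerns the upper tail. Under \eqref{e:regime}, $1/a$ is a constant multiple of $p^{-\nu}$, so it contains \cite[Theorem 3.3]{DGLM}.

\begin{theorem}\label{t:tail}
Assume \eqref{e:ab} and fix $c_0>0$. There are $C,k>0$, depending only on $a_0,b_0,c_0$, such that $\bbP(\tmax>\theta)\le Ce^{-kp}$ for all large $p$ and all $\theta\in[\beta+c_0/a,1)$.
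\end{theorem}

\section{Proofs of the main results}\label{s:proofs}

For $1\le\delta\le1/(3\epsilon)$, let $\Gamma_\delta$ be the upward contour made of the segment from $\delta(1-\ii)$ to $\delta(1+\ii)$ and the two rays $\{r(1\pm\ii):r\ge\delta\}$. For $-1\le t\le1$, define
\begin{equation}\label{e:Kt}
\begin{gathered}
f_t(z)=\sum_j|\tau_j|^3\int_0^z\frac{\zeta^2\,d\zeta}{1-t\tau_j\zeta},\\
K_t(x,y)=\frac1{(2\pi\ii)^2}\int_{\Gamma_1}\int_{\Gamma_1}\frac{e^{f_t(z)+f_{-t}(w)-xz-yw}}{z+w}\,dz\,dw .
\end{gathered}
\end{equation}
The function $f_t$ is analytic in the plane cut along the real half-lines $|z|\ge1/\epsilon$. We have $f_0(z)=z^3/3$ and $\Ai(x)=\frac1{2\pi\ii}\int_{\Gamma_1}e^{z^3/3-xz}dz$. Writing $(z+w)^{-1}=\int_0^\infty e^{-r(z+w)}dr$ therefore gives $K_0=K_{\rm Airy}$. The first proposition identifies $K_1$.

\begin{proposition}\label{p:kernel}
The images under $x_p$ of the eigenvalues of $\mathbf J$ form a determinantal point process on $(x_p(0),\infty)$ with kernel $K_1$.
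\end{proposition}

The second proposition contains the asymptotic analysis. It uses no property of the $\tau_j$ other than those stated.

\begin{proposition}\label{p:model}
For every $L>0$ there are $\epsilon_0,C>0$ with the following property. Let $\tau_j$ be finitely many real numbers with $\sum_j|\tau_j|^3=1$ and $\epsilon\le\epsilon_0$, and use the notation \eqref{e:mom}, \eqref{e:Kt}. Then:
\begin{itemize}
\item[$(i)$] for $s\ge-L$, $\ \big|\det(\mathbb I-K_1)_{(s,\infty)}-F_2(s)-\kappa s^2F_2'(s)+\gamma F_2''(s)\big|\le C\epsilon^4$;
\item[$(ii)$] for $s\ge4$ and $\delta=\min\{\sqrt s/2,\,1/(3\epsilon)\}$, $\ \int_s^\infty|K_1(x,x)|\,dx\le Ce^{-\delta s}$.
\end{itemize}
\end{proposition}

The third proposition compares our coordinate $x_p$ with $\xi$.

\begin{proposition}\label{p:coord}
We have
\[
x_p(\beta)=\cO(p^{-4/3}),\qquad\frac\ell{1-\beta}=\frac\sigma N\big(1+\cO(p^{-2})\big),\qquad\gamma=\widehat C_p\,p^{-2/3}+\cO(p^{-2}).
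\]
If $x=x_p(\theta)$ satisfies $|x|\le p^{1/3}$, then $\theta>\alpha$ and $\xi(\theta)=x+\kappa x^2+\cO\big(p^{-4/3}(1+|x|^3)\big)$.
\end{proposition}

\subsection{Near the endpoint $\beta$}

\begin{proof}[Proof of Theorem \ref{t:main}]
Write $x=x_p(\theta)$ and $\xi=\xi(\theta)$. By Propositions \ref{p:kernel} and \ref{p:model}$(i)$,
\begin{equation}\label{e:inx}
\bbP(\tmax\le\theta)=F_2(x)+\kappa x^2F_2'(x)-\gamma F_2''(x)+\cO(p^{-4/3}),\qquad x\ge-L-1.
\end{equation}
Suppose first that $x\le p^{1/3}$. By Proposition \ref{p:coord}, $\xi-x=\cO(p^{-2/3}(1+x^2))=\cO(1)$. Taylor's formula and the decay of $F_2',F_2'',F_2'''$ give
\[
F_2(\xi)-\gamma F_2''(\xi)=F_2(x)+\kappa x^2F_2'(x)-\gamma F_2''(x)+\cO\big(p^{-4/3}(1+x^4)e^{-x}\big).
\]
Hence
\begin{equation}\label{e:inxi}
\bbP(\tmax\le\theta)=F_2(\xi)-\gamma F_2''(\xi)+\cO(p^{-4/3}).
\end{equation}
If $x>p^{1/3}$, then $\xi\ge p^{1/3}-\cO(1)$ by monotonicity. Both sides of \eqref{e:inxi} are then $1+\cO(p^{-4/3})$, so \eqref{e:inxi} still holds.

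At $x=-L-1$ we have $\xi<-L$ for large $p$. Thus \eqref{e:inxi} applies to $\theta=\varphi_p(\chi_p^{-1}(s))$ for every $s>-L$. It remains to substitute $\gamma=\widehat C_pp^{-2/3}+\cO(p^{-2})$ and $F_2''=2vF_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:tw}]
Fix $s\in\mathbb R$. Since $\sigma/N\to0$, Proposition \ref{p:coord} gives
\[
x_p(\beta+\ell s)=x_p(\beta)-\frac N\sigma\log\Big(1-\frac{\ell s}{1-\beta}\Big)\to s .
\]
So $\bbP(\tmax\le\beta+\ell s)\to F_2(s)$ by \eqref{e:inx}.

Now assume \eqref{e:regime}. By \eqref{e:ends}, $\beta-\alpha=4\sqrt{(1+a)(1+b)(1+a+b)}/\eta$. For $\nu=0$, \eqref{e:ell} then gives $1/\ell=C_0\,p^{2/3}$. For $\nu>0$, we have $a(\beta-\alpha)\to4\sqrt{1+b}$ and $a\beta\to(1+\sqrt{1+b})^2$. Hence $-h_p(1)\to2\sqrt2(1+b)/(1+\sqrt{1+b})^2$, and $1/\ell\sim C_\nu\,p^{\nu+2/3}$.
\end{proof}

\subsection{Away from the endpoint $\beta$}

\begin{proof}[Proof of Theorem \ref{t:tail}]
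Since $X'\ge N$, we have $s:=x_p(\theta)\ge x_p(\beta)+c_0p/\sigma\ge c\,p^{2/3}$, with $c$ depending also on $c_0$. The probability that $\tmax>\theta$ is at most the expected number of eigenvalues above $\theta$. By Propositions \ref{p:kernel} and \ref{p:model}$(ii)$, this number is at most $Ce^{-\delta s}$ with $\delta\asymp p^{1/3}$.
\end{proof}

\section{Proofs of auxiliary results}\label{s:aux}

\subsection{Proof of Proposition \ref{p:kernel}}

Write $X=X(\theta)$ and $Y=X(\theta')$, so that $1-\theta=e^{-X/N}$. Since $u_1+\tilde u_1=1+1/N$, we have $W(\theta)\,d\theta=N^{-1}e^{-(u_1+\tilde u_1)X}\theta^{n-p}\,dX$. Multiplying a kernel by $e^{u_1(X-Y)}$ does not change its determinants. So the points $X(\theta_j)$ are determinantal with kernel
\[
H(X,Y)=N^{-1}e^{-\tilde u_1X-u_1Y}\,\theta^{n-p}P(\theta,\theta').
\]
For fixed $Y$, this kernel has two properties:
\begin{itemize}
\item[(a)] it is a linear combination of $e^{-\tilde u_jX}$, $j\le n$, that vanishes to order at least $n-p$ at $X=0$;
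\item[(b)] $\int_0^\infty e^{-u_jX}H(X,Y)\,dX=e^{-u_jY}$ for $j\le p$, by the reproducing property of $P$.
\end{itemize}
These properties characterize it. Indeed, (a) says that $H$ is $e^{-\tilde u_1X}\theta^{n-p}$ times a polynomial in $\theta$ of degree less than $p$. Then (b) prescribes the inner products in $L^2(W)$ of that polynomial with $(1-\theta)^{j-1}$, $j\le p$.

Let $\mathcal C$ be a clockwise loop in the right half-plane around all the $u_j$ and $\tilde u_j$. We claim that
\begin{equation}\label{e:H}
H(X,Y)=\frac1{(2\pi\ii)^2}\oint_{\mathcal C}\oint_{\mathcal C}\frac{R(z)}{R(-w)}\,\frac{e^{-Xz-Yw}}{z+w}\,dz\,dw,\qquad R(z)=\frac{\prod_{j\le p}(1+z/u_j)}{\prod_{j\le n}(1-z/\tilde u_j)} .
\end{equation}
By residues in $z$, the double integral is a combination of the $e^{-\tilde u_jX}$. Next, suppose that $gR$ is rational, vanishes at infinity and has no poles other than the $\tilde u_j$. Taking the residue outside $\mathcal C$ gives
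\[
\frac1{2\pi\ii}\oint_{\mathcal C}\frac{g(z)R(z)}{z+w}\,dz=g(-w)R(-w),\qquad w\in\mathcal C.
\]
With $g(z)=(-z)^k$ and $0\le k<n-p$, we find that the $k$-th $X$-derivative of the double integral at $0$ is $\frac1{2\pi\ii}\oint_{\mathcal C}w^ke^{-Yw}dw=0$. This proves (a). With $g(z)=1/(z+u_j)$, the integral in (b) becomes $\frac1{2\pi\ii}\oint_{\mathcal C}e^{-Yw}(u_j-w)^{-1}dw=e^{-u_jY}$. This proves (b), and hence \eqref{e:H}.

For $X,Y>0$, the exponentials allow us to open $\mathcal C$ into $\sigma^{-1}\Gamma_1$. Since $R'(z)/R(z)=pS_p(\omega_p+z)$, relation \eqref{e:pf} gives
\[
R(z/\sigma)=\exp\big(pS_p(\omega_p)z/\sigma+f_1(z)\big).
\]
Also, $-f_1(-w)=f_{-1}(w)$. Rescaling $z$ and $w$ by $\sigma$ therefore yields $\sigma H(X,Y)=K_1(x_p(\theta),x_p(\theta'))$.\qed

\subsection{Proof of Proposition \ref{p:model}}

In this subsection, constants depend only on $L$ and on the orders of the derivatives involved.

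\medskip\noindent\textbf{Decay along the rays.} Let $z=re^{\pm\ii\pi/4}$ and $|t|\le1$. Then $\Real z^2=0$ and $\Real z^3=-r^3/\sqrt2$, so
\[
\frac d{dr}\Real f_t(z)=\sum_j|\tau_j|^3\,\frac{\Real(z^3-t\tau_jr^2z^2)}{r\,|1-t\tau_jz|^2}=-\frac{r^2}{\sqrt2}\sum_j\frac{|\tau_j|^3}{|1-t\tau_jz|^2}\le-\frac{r^2}{\sqrt2\,(1+\epsilon r)^2}.
\]
Integrating, we obtain
\begin{equation}\label{e:ray}
\Real f_t(z)\le-\frac{r^3}{3\sqrt2\,(1+\epsilon r)^2}.
\end{equation}
Choose $\epsilon_0\le1/3$ with $12\sqrt2\,(L+1)\epsilon_0^2\le1$. Then \eqref{e:ray} is at most $-(L+1)r$ for $r\ge1/\epsilon_0$. Hence $|e^{f_t(z)}|\le Ce^{-(L+1)|z|}$ on both rays.

For $z\in\Gamma_\delta$ and $\zeta\in[0,z]$, we have $|1-t\tau_j\zeta|\ge\frac12$. Indeed, either $\arg\zeta=\pm\pi/4$, or $\epsilon|\zeta|\le\sqrt2/3$. It follows that $|f_t|\le2\delta^3$ on the vertical part of $\Gamma_\delta$, and that $\partial_t^kf_t(z)=\cO(\epsilon^k|z|^{k+3})$ on all of $\Gamma_\delta$.

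On $\Gamma_1$, we also have $|z+w|\ge2$, and $|e^{-xz}|\le e^{-x}e^{L|z|}$ for $x\ge-L$. Differentiating \eqref{e:Kt} under the integral sign gives
\begin{equation}\label{e:bound}
\partial_t^k\partial_x^i\partial_y^jK_t(x,y)=\cO(\epsilon^ke^{-x-y}),\qquad x,y\ge-L,\quad|t|\le1 .
\end{equation}

\medskip\noindent\textbf{Proof of $(ii)$.} Move both contours in \eqref{e:Kt} to $\Gamma_\delta$. There $\Real z\ge\delta$, $|z+w|\ge2\delta$ and $\int_{\Gamma_\delta}|e^{f_{\pm1}(z)}|\,|dz|\le C\delta e^{2\delta^3}$. So $|K_1(x,x)|\le C\delta e^{4\delta^3-2\delta x}$ for $x\ge0$. Integrate over $x>s$ and use $4\delta^2\le s$.

\medskip\noindent\textbf{The kernel to second order.} Write $A=\Ai(x)$ and $B=\Ai(y)$. From the two expressions in \eqref{e:airy}, we get $(\partial_x+\partial_y)K_0=-AB$ and
\begin{align*}
M_1&:=(x^2\partial_x+y^2\partial_y+x+y)K_0=(x+y)A'B'-(x^2+xy+y^2)AB,\\
M_2&:=-(\partial_x+\partial_y)^2K_0=A'B+AB'.
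\end{align*}
For $M_1$, note that $x^2\partial_x+y^2\partial_y+x+y$ annihilates $1/(x-y)$.

\begin{lemma}\label{l:airy}
For fixed $x,y\ge-L$, as $t\to0$,
\[
e^{-t\mu_1(x^2-y^2)/4}K_t(x,y)=K_0+t^2(\kappa M_1+\gamma M_2)+\cO(t^3).
\]
\end{lemma}

\begin{proof}
Put $\mathcal D=\partial_x^4-\partial_y^4$ and $Q=x^2-y^2$. We have $f_t(z)=z^3/3+t\mu_1z^4/4+t^2\mu_2z^5/5+\cO(t^3)$. In \eqref{e:Kt}, factors $z$ and $w$ act as $-\partial_x$ and $-\partial_y$. Hence
\begin{equation}\label{e:taylor}
K_t=K_0+\frac{t\mu_1}4\mathcal DK_0+t^2\Big(\frac{\mu_1^2}{32}\mathcal D^2K_0-\frac{\mu_2}5(\partial_x^5+\partial_y^5)K_0\Big)+\cO(t^3).
\end{equation}
Both $\mathcal D$ and $\partial_x^5+\partial_y^5$ are divisible by $\partial_x+\partial_y$. Using $A''=xA$, $A'''=A+xA'$ and $A''''=x^2A+2A'$, we find
\begin{align*}
\mathcal DK_0&=-(A'''B-A''B'+A'B''-AB''')=(x+y)(AB'-A'B)=QK_0,\\
-(\partial_x^5+\partial_y^5)K_0&=A''''B-A'''B'+A''B''-A'B'''+AB''''=M_2-M_1 .
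\end{align*}
Now multiply \eqref{e:taylor} by $e^{-t\mu_1Q/4}$. The coefficient of $t$ vanishes, and the coefficient of $t^2$ is
\[
\frac{\mu_1^2}{32}(\mathcal D-Q)(QK_0)+\frac{\mu_2}5(M_2-M_1).
\]
The operator $\partial_x^4-x^2$ sends $A$, $A'$, $xA$, $xA'$ to $2A'$, $4xA$, $4A+6xA'$, $8x^2A+8A'$, respectively. So it sends $QK_0=(x+y)(AB'-A'B)$ to
\[
4AB'-8A'B+(6x+2y)A'B'-(8x^2+4xy)AB .
\]
Since $QK_0$ is antisymmetric, $(\mathcal D-Q)(QK_0)$ is this expression plus its image under $x\leftrightarrow y$. The sum is $8M_1-4M_2$, and the lemma follows from \eqref{e:mom}.
\end{proof}

\noindent\textbf{Proof of $(i)$.} For $x_1,\dots,x_k\ge-L$, let $D_k(t)=\det[K_t(x_i,x_j)]_{i,j\le k}$ and $\rho_k=D_k(0)$. Exchanging $z$ and $w$ in \eqref{e:Kt} gives $K_{-t}(x,y)=K_t(y,x)$. So $D_k$ is even in $t$.

Differentiating row by row writes $D_k''''(t)$ as a sum of $k^4$ determinants. We bound each of them by \eqref{e:bound} and Hadamard's inequality. Taylor's formula then gives, with $C$ independent of $k$,
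\begin{equation}\label{e:had}
\big|D_k(1)-\rho_k-\tfrac12D_k''(0)\big|\le\epsilon^4\,C^kk^{k/2}e^{-2(x_1+\dots+x_k)} .
\end{equation}

The exponential factor in Lemma \ref{l:airy} does not change $D_k$. Thus $\frac12D_k''(0)=\kappa\,\Delta[M_1]+\gamma\,\Delta[M_2]$, where
\[
\Delta[M]=\frac d{dr}\det\big[(K_0+rM)(x_i,x_j)\big]\Big|_{r=0}.
\]
By the chain rule and multilinearity, $\Delta[M_1]=\sum_i(x_i^2\partial_{x_i}+2x_i)\rho_k=\sum_i\partial_{x_i}(x_i^2\rho_k)$. For $M_2$, we use
\[
K_0(x+r,y+r)=K_0-rAB-\tfrac12r^2M_2+\cO(r^3).
\]
The matrix $[\Ai(x_i)\Ai(x_j)]$ has rank at most one, so $\det[(K_0-rAB)(x_i,x_j)]$ is affine in $r$. Comparing coefficients of $r^2$ gives $\Delta[M_2]=-(\sum_i\partial_{x_i})^2\rho_k$. Therefore,
\[
\int_{(s,\infty)^k}\tfrac12D_k''(0)\,d^k\mathbf x=\Big(\kappa s^2\frac d{ds}-\gamma\frac{d^2}{ds^2}\Big)\int_{(s,\infty)^k}\rho_k\,d^k\mathbf x .
\]
Insert this and \eqref{e:had} into \eqref{e:fred}. The errors sum to $\cO(\epsilon^4)$, because $\sum_kC^kk^{k/2}/k!$ converges for every $C$. The same Hadamard bound, applied to the $x_i$-derivatives of $\rho_k$, allows the series for $F_2$ to be differentiated twice term by term. This proves $(i)$.\qed

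\subsection{Proof of Proposition \ref{p:coord}}

Define $\sigma_*$, $x_*$, $\mu_k^*$, $\kappa_*$, $\gamma_*$ as in Section \ref{s:saddle}, with $S,\omega_*$ in place of $S_p,\omega_p$. Here $\mu_k^*$ is read off from the power series \eqref{e:pf}. By \eqref{e:mid},
\[
\sigma=\sigma_*\big(1+\cO(p^{-2})\big),\qquad x_p=x_*\big(1+\cO(p^{-2})\big)+\cO(p^{-4/3}),\qquad\mu_k=\mu_k^*+\cO(p^{-2})\quad(k=1,2).
\]
It therefore suffices to prove the claims for the starred quantities, on the larger range $|x_*|\le cp^{2/3}$. We drop the stars, except on $\omega_*$, and write $x=x_*(\theta)$.

We solve the equation $pS(\omega)=X(\theta)$ in two ways. First, with $\omega=\omega_*+z/\sigma$, it reads $z^2+\mu_1z^3+\mu_2z^4+\dots=x$. Recall that $S$ is bounded on a fixed disk about $\omega_*$ and that $S''(\omega_*)\ge c$. So the two solutions near $0$ are $z_\pm=\sigma\Psi(\pm x^{1/2}/\sigma)$, where $\Psi$ is analytic, injective and bounded on a fixed disk about $0$. Inverting the series gives
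\begin{equation}\label{e:series}
z_\pm=\pm x^{1/2}-\frac{\mu_1}2x\pm\frac52\kappa\,x^{3/2}+\cdots .
\end{equation}

Second, with $\zeta=a\omega$, we have $S(\omega)=a\log\frac{(\zeta+1)(a+b+1-\zeta)}{\zeta(a-\zeta)}$. The equation becomes
\[
\theta\zeta^2+\big(b-(a+b)\theta\big)\zeta+(a+b+1)(1-\theta)=0,
\]
whose discriminant is \eqref{e:disc}. The root is double at $x=0$. By the convexity of $S$, there are two distinct real roots for every $x>0$. Hence $x=0$ corresponds to $\theta=\beta$. The roots are also distinct for $-cp^{2/3}\le x<0$, so $\theta>\alpha$ there. Vieta's formulas give
\begin{equation}\label{e:vieta}
z_++z_-=\frac{\sigma b}a\Big(\frac1\beta-\frac1\theta\Big),\qquad(z_+-z_-)^2=\frac{\sigma^2\eta}{a^2}\,\frac{(\theta-\alpha)(\theta-\beta)}{\theta^2}.
\end{equation}
Since $dx=ap\,d\theta/(\sigma(1-\theta))$, relations \eqref{e:xi}, \eqref{e:vieta} and \eqref{e:series} yield
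\[
\frac43\xi^{3/2}=\int_0^x(z_+-z_-)\,dx=\frac43x^{3/2}\Big(1+\frac32\kappa x+\cO(p^{-4/3}x^2)\Big).
\]
The last factor is analytic in $x$. So $\xi=x+\kappa x^2+\cO(p^{-4/3}|x|^3)$ for $|x|\le cp^{2/3}$, after decreasing $c$ if necessary. In particular, $\ell=d\theta/dx|_{x=0}=(1-\beta)\sigma/N$, and
\[
\theta-\beta=(1-\beta)(1-e^{-\sigma x/N})=\ell x\Big(1-\frac{\ell x}{2(1-\beta)}+\cdots\Big).
\]

It remains to compute $\gamma$. By \eqref{e:series}, $z_++z_-=-\mu_1x+\cdots$ and $(z_+-z_-)^2=4x(1+5\kappa x+\cdots)$. Comparing with \eqref{e:vieta}, we obtain
\[
\mu_1=-\frac{\sigma b\ell}{a\beta^2},\qquad4=\frac{\sigma^2\eta\,\ell(\beta-\alpha)}{a^2\beta^2},\qquad5\kappa=\ell\Big(\frac1{\beta-\alpha}-\frac2\beta-\frac1{2(1-\beta)}\Big).
\]
Since $b^2=\eta\alpha\beta$, the first two relations give $\mu_1^2/4=\ell\big(\frac1{\beta-\alpha}-\frac1\beta\big)$. Hence, by \eqref{e:ell},
\[
\gamma=\frac{\mu_1^2}8-\kappa=\frac\ell{10}\Big(\frac3{\beta-\alpha}-\frac1\beta+\frac1{1-\beta}\Big)=\widehat C_p\,p^{-2/3}.
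\]
This completes the proof.\qed

\section{Conclusion}\label{s:concl}

Under \eqref{e:ab}, the Tracy--Widom limit, its first correction and the upper tail bound all follow from the integral \eqref{e:H} and the inequality \eqref{e:ray}. The balanced and unbalanced regimes need no separate treatment, because $u_j,\tilde u_j\asymp1$ in both.

The argument uses that $n$ is an integer, as it is for Wishart matrices. It bypasses the asymptotics of Jacobi polynomials derived in \cite{DGLM}, and does not recover them. The lower tail of $\tmax$ and the real Jacobi ensemble are not treated here.

\end{document}
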